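# The Sharp Grouping Effect in the Cox Model with Generalized Lasso-type Convex Penalty

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Regression for right censored failure times is usually based on the model of Cox (1972), in which a subject with covariate $z$ has hazard

$$\lambda(t|z)=\lambda_0(t)\exp(\beta'z).$$

When the covariates are numerous and strongly correlated, $\beta$ is often estimated by the elastic net. The usual reason for this choice is the grouping effect: nearly identical covariates should receive nearly identical coefficients.

In linear regression the grouping effect is a deterministic inequality. Take the loss $\|y-Z\beta\|^2/(2n)$ and the penalty $\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2/2$, with standardized response and covariates. If columns $j$ and $k$ have correlation $\rho$, the argument of Zou and Hastie (2005) gives

$$\lambda_2|\hat\beta_j-\hat\beta_k|\le\sqrt{2(1-\rho)}.\tag{1}$$

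They assumed $\hat\beta_j\hat\beta_k>0$, and Zhou (2013) removed this condition. Inequality (1) needs no model and does not depend on $n$, $p$ or the other covariates.

For the Cox model, Engler and Li (2009) obtained a grouping result under the sign condition. Li, Wei and Dai (2015) gave a qualitative statement for the adaptive elastic net, by an argument in which every entry of the difference of the two columns tends to zero. Kawaguchi et al. (2017) proved an analogue of (1) for the broken adaptive ridge, with an extra factor of one plus the number of failures.

The closest work is the manuscript of Yu, which introduces the generalized Lasso-type convex penalty (GLCP) $\lambda_1\|\beta\|_1+\lambda_2g(\beta)$. Its Theorem 6 states that $|\hat\beta_j-\hat\beta_k|\le M_2\sqrt{1-\rho}$ with probability tending to one, for an unspecified constant $M_2$. It assumes equal signs, a sparse true model, bounded covariates and coefficients, and a sparse Riesz condition. The last assumption itself limits collinearity, which is the situation that grouping is meant for.

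This leaves a basic question. Does the Cox elastic net have a grouping effect on every data set, as in (1), and how strong is it? The Cox score is a sum of covariates weighted by martingale residuals. These residuals have mean absolute value at most 2, which gives grouping for columns that are close in the supremum norm. That says nothing about columns with $\rho$ near 1, because a few subjects might carry most of the residual mass.

We answer the question for time-fixed covariates. The main findings for the elastic net are as follows.

- Grouping is governed by the subexponential norm of the difference $D$ of the two columns. On every data set, $\lambda_2|\hat\beta_j-\hat\beta_k|\le\min\{2\|D\|_{\psi_1},\sqrt{2\lambda_2}\}$. For every bounded centered law of $D$, this is attained up to a factor 8.
- For two standardized columns bounded by $K$, the worst case of $\lambda_2|\hat\beta_j-\hat\beta_k|$ as $\rho\to1$ is
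$$(1+o(1))\,\frac{2K\kappa(\pi)}{\log\{1/(1-\rho)\}}.$$
Here $\kappa(\pi)\le1$ is an explicit function of the proportion $\pi$ of uncensored subjects. So a universal grouping effect exists, but it is not bounded by any power of $1-\rho$.
- At sample size $n$, the smallest factor that makes (1) true in the Cox model is $(1+o(1))\sqrt n/\log n$.

The first two lower bounds hold for i.i.d. samples from correctly specified Cox models with one nonzero coefficient.

Section 2 derives an entropy inequality for the fitted residuals from the KKT conditions. It also shows that $\lambda_1\|\hat\beta\|_1+\lambda_2g(\hat\beta)<1$ on every data set. Section 3 proves a converse. Section 4 deduces the grouping results, recovers the square-root order for Gaussian designs, and shows that time-dependent covariates can destroy grouping altogether.

## 2 KKT Conditions and an Entropy Inequality

The data are follow-up times $X_i$, failure indicators $\delta_i\in\{0,1\}$ and covariates $Z_i\in\mathbb R^p$, $i=1,\dots,n$. They are arbitrary, and ties are allowed. Write $\mathbb P_nf=n^{-1}\sum_if_i$ and $\pi=\mathbb P_n\delta$, and assume $\pi>0$. A variable is *standardized* if it has mean zero and mean square one. Let

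$$\ell(\beta)=-\frac1n\sum_{i=1}^n\delta_i\Big\{\beta'Z_i-\log\sum_{l:X_l\ge X_i}e^{\beta'Z_l}\Big\}.$$

A GLCP estimator $\hat\beta$ is any minimizer of $\ell(\beta)+\lambda_1\|\beta\|_1+\lambda_2g(\beta)$. Here $\lambda_1,\lambda_2\ge0$, and $g$ is convex, differentiable and nonnegative with $g(0)=0$. The elastic net is the case $g(\beta)=\|\beta\|^2/2$, $\lambda_2>0$.

Let $t_1<t_2<\cdots$ be the distinct failure times, with $d_h$ failures at $t_h$. For a given $\beta$, put $\eta_i=\beta'Z_i$ and

$$S_h=\sum_{i:X_i\ge t_h}e^{\eta_i},\qquad H(t)=\sum_{t_h\le t}\frac{d_h}{S_h},\qquad R_i=e^{\eta_i}H(X_i),\qquad M_i=\delta_i-R_i.$$

Thus $H$ is the estimator of Breslow (1972), $R_i$ is the Cox–Snell residual, and $M_i$ is the martingale residual (Therneau, Grambsch and Fleming, 1990). Exchanging the order of summation gives the familiar identities

$$\mathbb P_nR=\pi,\qquad-\dot\ell(\beta)=\mathbb P_nMZ.$$

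With residuals evaluated at $\hat\beta$, the KKT conditions are therefore

$$\mathbb P_nMZ=\lambda_1\hat s+\lambda_2\dot g(\hat\beta),\tag{2}$$

where $|\hat s_j|\le1$, and $\hat s_j=\mathrm{sgn}(\hat\beta_j)$ when $\hat\beta_j\neq0$.

Write $H_h=H(t_h)$, $H_0=0$ and $A_h=H_{h-1}S_h$. We use the convention $0\log0=0$, noting that $R_i=0$ implies $\delta_i=0$.

**Theorem 1** *For every $\beta\in\mathbb R^p$,*

$$\mathbb P_nM\eta+\mathbb P_n(R-\delta)\log R=\frac1n\sum_{h\ge2}A_h\log\Big(1+\frac{d_h}{A_h}\Big).\tag{3}$$

*Consequently every GLCP estimator satisfies*

$$\lambda_1\|\hat\beta\|_1+\lambda_2\hat\beta'\dot g(\hat\beta)+\mathbb P_n(R-\delta)\log R<\pi.\tag{4}$$

**Proof.**

Subjects with $X_i<t_1$ have $\delta_i=R_i=0$ and contribute nothing. For the others, $\log R_i-\eta_i=\log H(X_i)$. Hence $n$ times the left side of (3) equals

$$\sum_{X_i\ge t_1}(R_i-\delta_i)\log H(X_i)=\log H_1\sum_{X_i\ge t_1}(R_i-\delta_i)+\sum_{h\ge2}\log\frac{H_h}{H_{h-1}}\sum_{X_i\ge t_h}(R_i-\delta_i).$$

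For every $h\ge1$,

$$\sum_{X_i\ge t_h}R_i=\sum_{X_i\ge t_h}e^{\eta_i}\Big(H_{h-1}+\sum_{l\ge h,\ t_l\le X_i}\frac{d_l}{S_l}\Big)=A_h+\sum_{l\ge h}d_l.$$

So $\sum_{X_i\ge t_h}(R_i-\delta_i)=A_h$. Since $A_1=0$ and $H_h/H_{h-1}=1+d_h/A_h$, we obtain (3).

By $\log(1+x)\le x$, the right side of (3) is at most $\pi-d_1/n$. Taking the inner product of (2) with $\hat\beta$ gives (4). □

Identity (3) has a parametric relative. In Weibull regression, the score equation for the shape parameter says that $\sum_i(R_i-\delta_i)\log H(X_i)$ equals the number of failures, with $H$ the fitted Weibull baseline (Aitkin and Clayton, 1980). For the Breslow estimator this holds as an inequality, and its direction is the one needed to bound the residuals.

We next replace the residual term in (4) by a relative entropy. For $0<\pi\le1$, define $w\ge0$ by $we^w=(1-\pi)/(e\pi)$, and put

$$\kappa(\pi)=\pi(1+w),\qquad r_1=\frac1{1+w},\qquad r_0=\frac{e^{-1-w}}{1+w}.$$

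Then $\pi r_1+(1-\pi)r_0=\pi$ and $\kappa(\pi)\le\pi+(1-\pi)/e\le1$.

**Corollary 1** ***(Entropy inequality)*** *Every GLCP estimator satisfies*

$$\lambda_1\|\hat\beta\|_1+\lambda_2\hat\beta'\dot g(\hat\beta)+\mathbb P_nR\log(R/r_\delta)<\kappa(\pi),$$

*and all three terms are nonnegative. In particular, $\lambda_1\|\hat\beta\|_1+\lambda_2g(\hat\beta)<1$.*

**Proof.**

Since $\log r_\delta=\log r_1-(1+w)(1-\delta)$ and $\mathbb P_n(R-\delta)=0$,

$$\mathbb P_n(R-\delta)\log r_\delta=-(1+w)\mathbb P_n(1-\delta)R.$$

Since $-\log x\ge1-x$,

$$-\mathbb P_n\delta\log(R/r_\delta)\ge\pi-(1+w)\mathbb P_n\delta R.$$

Adding these two relations to $\mathbb P_nR\log(R/r_\delta)$ gives

$$\mathbb P_n(R-\delta)\log R\ge\mathbb P_nR\log(R/r_\delta)+\pi-\kappa(\pi),\tag{5}$$

with equality when $R=r_\delta$. Now apply (4).

The entropy term is nonnegative by Jensen's inequality, because $\mathbb P_nR=\mathbb P_nr_\delta$. Convexity gives $\hat\beta'\dot g(\hat\beta)\ge g(\hat\beta)\ge0$. □

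The standard duality between entropy and exponential moments now controls the score in every direction.

**Lemma 1** *At every GLCP estimator, for all $D\in\mathbb R^n$ and $u>0$,*

$$|\mathbb P_nMD|\le\frac{\kappa(\pi)+\mathbb P_n(e^{u|D|}-1)}{u}.$$

**Proof.**

Apply Young's inequality $Rx\le R\log(R/r)-R+re^x$ with $r=r_\delta$ and $x=uD$. By Corollary 1,

$$u\,\mathbb P_n(R-\delta)D\le\kappa(\pi)+\mathbb P_nr_\delta(e^{uD}-1-uD)+u\,\mathbb P_n(r_\delta-\delta)D.$$

We have $r_\delta\le1$, $|r_\delta-\delta|\le1$ and $0\le e^x-1-x\le e^{|x|}-1-|x|$. So the right side is at most $\kappa(\pi)+\mathbb P_n(e^{u|D|}-1)$. Repeat with $-D$. □

**Remark 1** *Lemma 1 uses the penalty only through $\hat\beta'\dot\ell(\hat\beta)\le0$. It therefore also holds at the unpenalized estimator, when that exists, and at every stationary point for penalties such as SCAD and MCP, which are nondecreasing in each $|\beta_j|$.*

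## 3 A Converse to the Entropy Inequality

We show that (4) is essentially the only restriction on an elastic net fit. The first step is a device that turns a prescribed linear predictor into a ridge solution. In applications, $U$ will be the score at that predictor.

**Lemma 2** *Let $U$ be a linear functional on a space of bounded random variables containing the constants, with $U(1)=0$. Let $\eta$ and the coordinates of $Y$ belong to this space. Put $\gamma=U(Y)/\lambda_2$, and suppose that*

$$a=U(\eta)-\lambda_2\|\gamma\|^2>0.$$

*Let $Q$ be $\eta-\gamma'Y$ minus its mean. Let $\xi$ be standardized and uncorrelated with $Q$, with $U(\xi)=0$. Then $Y$ can be extended to a vector $Z$ such that $\beta^*=U(Z)/\lambda_2$ satisfies $\beta^{*\prime}Z=\eta+\text{constant}$. The new coordinates are standardized and bounded by $1+\|\xi\|_\infty$.*

**Proof.**

For a large integer $N$, let $\tau^2=\lambda_2/(2Na)$. Append $N$ copies of each of

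$$\tau Q\pm(1-\tau^2\mathrm{Var}\,Q)^{1/2}\xi.$$

These variables are standardized, and they obey the stated bound when $N$ is large. Since $U(Q)=a$, each has coefficient $\tau a/\lambda_2$. Together they contribute $2N\tau^2aQ/\lambda_2=Q$ to $\beta^{*\prime}Z$. □

Call a law of the failure time, censoring time and covariate $(T,C,Z)$ a *one-sparse Cox model* if $T$ has hazard $\lambda_0\exp(\beta^{o\prime}Z)$ with $\lambda_0$ constant, $\beta^o$ has one nonzero entry, and $T$ and $C$ are independent given $Z$. For a random pair $(\delta,R)$, write $J(R)=\mathrm E(R-\delta)\log R$.

**Theorem 2** *Fix $\lambda_2,\epsilon>0$. Let $\delta\in\{0,1\}$, $Y\in\mathbb R^m$ and $R>0$ be random, with $\mathrm ER=\mathrm E\delta=\pi$. Suppose that $Y$, $\log R$ and $\log\mathrm P(\delta=1|Y,R)$ are bounded. Put $\gamma=\mathrm E(\delta-R)Y/\lambda_2$, and assume*

$$\lambda_2\|\gamma\|^2+J(R)<\pi.\tag{6}$$

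*Then there is a one-sparse Cox model with the following properties.*

*(i) The failure indicator and the first $m$ covariates have the law of $(\delta,Y)$. The other covariates are standardized and bounded by 2.*

*(ii) For i.i.d. samples with $n\to\infty$ and $\lambda_1\to0$, the elastic net estimator converges almost surely to a vector $\beta^*$. Its first $m$ coordinates equal $\gamma$, and $\lambda_2\|\beta^*\|^2>\pi-J(R)-\epsilon$.*

**Proof.**

*The model.* Let $V$ be uniform on $[-\sqrt3,\sqrt3]$ and let $\xi$ be a symmetric random sign, independent of each other and of $(Y,R)$. Put $\phi=\log\mathrm P(\delta=1|Y,R)$ and let $B>0$. Given $(V,\xi,Y,R)$, take $T$ and $C$ independent and exponential with rates

$$e^{BV+\phi}\qquad\text{and}\qquad e^{BV}(1-e^\phi),$$

where rate zero means $C=\infty$.

Conditionally, $X=\min(T,C)$ has rate $e^{BV}$, and $I\{T\le C\}$ is independent of $X$ with mean $e^\phi$. We may thus identify $\delta$ with $I\{T\le C\}$. The three blocks $(V,X)$, $(\delta,Y,R)$ and $\xi$ are then independent.

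Let $W$ be the standardization of $V+\phi/B$. It is bounded by 2 for large $B$. The law of $T$ given $(V,\xi,Y,R,C)$ is exponential, with log rate affine in $W$. So any covariate vector that contains $W$ and is a function of $(V,\xi,Y,R)$ gives a one-sparse Cox model.

*The score.* For $b>0$, put $\eta=bV+\log R$. For a bounded function $F$ of $(V,\xi,Y,R)$, define

$$U(F)=\mathrm E\,\delta\{F-e_F(X)\},\qquad e_F(t)=\frac{\mathrm E\,Fe^\eta I\{X\ge t\}}{\mathrm E\,e^\eta I\{X\ge t\}}.$$

By independence of the blocks,

$$U(\xi)=0,\qquad U(f(Y,R))=\mathrm E(\delta-R)f(Y,R),\qquad U(V)=\pi s,$$

where $s=s(B,b)=\mathrm E\{V-e_V(X)\}$. In particular, $U(Y)=\lambda_2\gamma$ and $U(\eta)=\pi bs-J(R)$.

Write $X=\mathcal Ee^{-BV}$ with $\mathcal E$ standard exponential. Then $V_B=-B^{-1}\log X\to V$ almost surely as $B\to\infty$. Moreover, $e_V(X)=\bar v_B(V_B)$, where

$$\bar v_B(v)=\frac{\mathrm E\,Ve^{bV}I\{V_B\le v\}}{\mathrm E\,e^{bV}I\{V_B\le v\}}\in[-\sqrt3,\sqrt3].$$

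Suppose $v_B\to v\in(-\sqrt3,\sqrt3)$, and put $x=v+\sqrt3$. Dominated convergence and the formula for the mean of a truncated exponential law give

$$v-\bar v_B(v_B)\to\frac1b-\frac{x}{e^{bx}-1}.$$

Two further applications of dominated convergence give

$$\lim_{b\to\infty}\lim_{B\to\infty}b\,s(B,b)=1.$$

In this iterated limit, $U(\eta)\to\pi-J(R)$ and $s\to0$. Hence also

$$U(W)=\frac{\pi s+B^{-1}\mathrm E(\delta-R)\phi}{(1+B^{-2}\mathrm{Var}\,\phi)^{1/2}}\to0.$$

By (6), we can fix $b$ and $B$ so that $|W|\le2$, $U(\eta)>\pi-J(R)-\epsilon$ and

$$U(\eta)>\lambda_2\|\gamma\|^2+U(W)^2/\lambda_2.\tag{7}$$

Apply Lemma 2 to $(Y,W)$. It gives $Z\in\mathbb R^p$ satisfying (i), and $\beta^*$ with $\beta^{*\prime}Z=\eta+\text{constant}$ and $U(Z)=\lambda_2\beta^*$. The first $m$ coordinates of $\beta^*$ equal $\gamma$, and $\lambda_2\|\beta^*\|^2=U(\eta)$.

*Convergence.* By the Glivenko–Cantelli theorem, the empirical versions of the numerator and denominator of $e_Z(t)$ converge almost surely, uniformly in $t$. Their ratio is bounded, and the limiting denominator is bounded away from zero on bounded intervals. Therefore $-\dot\ell(\beta^*)\to U(Z)=\lambda_2\beta^*$ almost surely.

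The function $\ell(\beta)+\lambda_2\|\beta\|^2/2$ is $\lambda_2$-strongly convex. By (2), its gradient at $\hat\beta$ has norm at most $\lambda_1\sqrt p$. Hence

$$\lambda_2\|\hat\beta-\beta^*\|\le\|\dot\ell(\beta^*)+\lambda_2\beta^*\|+\lambda_1\sqrt p,\tag{8}$$

and the right side tends to zero. □

Standardizing the columns in the sample does not change the limit, since it only multiplies the coordinates in the penalty by factors tending to one.

**Corollary 2** *For every $\pi\in(0,1]$ and $\lambda_2,\epsilon>0$, there is a one-sparse Cox model with failure probability $\pi$ in which $\lim\lambda_2\|\hat\beta\|^2>\kappa(\pi)-\epsilon$. Thus the constant in Corollary 1 is sharp.*

**Proof.**

Let $\delta$ be Bernoulli($\pi$). Let $\delta'$ equal $\delta$ with probability $1-\alpha$, and an independent copy of $\delta$ otherwise. Put $R^\circ=r_{\delta'}$. Then $\mathrm ER^\circ=\pi$ and $\mathrm P(\delta=1|R^\circ)\ge\alpha\pi$. By the equality case of (5), for small $\alpha>0$,

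$$J(R^\circ)<\pi-\kappa(\pi)+\epsilon/2.\tag{9}$$

We may assume $\epsilon<\kappa(\pi)$. Apply Theorem 2 with $m=0$, $R=R^\circ$ and $\epsilon/2$ in place of $\epsilon$. □

## 4 Grouping Effect

Fix $j\ne k$, and let $g$ be invariant under exchange of $\beta_j$ and $\beta_k$. Put

$$D_i=Z_{ij}-Z_{ik},\qquad G_{jk}=\lambda_2|\dot g_j(\hat\beta)-\dot g_k(\hat\beta)|.$$

For the elastic net, $G_{jk}=\lambda_2|\hat\beta_j-\hat\beta_k|$. In general, if $g$ is $c$-strongly convex with $c\ge0$, comparing its gradients at $\hat\beta$ and at the exchanged vector gives

$$\{\dot g_j(\hat\beta)-\dot g_k(\hat\beta)\}(\hat\beta_j-\hat\beta_k)\ge c(\hat\beta_j-\hat\beta_k)^2.$$

So $G_{jk}\ge c\lambda_2|\hat\beta_j-\hat\beta_k|$. If $\hat\beta_j>\hat\beta_k$, then $\hat s_j-\hat s_k$ and $\dot g_j(\hat\beta)-\dot g_k(\hat\beta)$ are both nonnegative. If $\hat\beta_j=\hat\beta_k$, then $G_{jk}=0$ by symmetry. Subtracting two coordinates of (2) therefore gives, with no sign condition,

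$$G_{jk}\le|\mathbb P_nMD|.\tag{10}$$

Limits of estimators in Theorems 3 and 4 are almost sure limits for the elastic net, as in Theorem 2(ii).

### 4.1 Subexponential Distance

Let $\|D\|_{\psi_1}=\inf\{t>0:\mathbb P_ne^{|D|/t}\le2\}$. For a random variable, replace $\mathbb P_n$ by $\mathrm E$. Put

$$\Psi(D)=\min\{2\|D\|_{\psi_1},\sqrt{2\lambda_2}\}.$$

**Theorem 3** *(i) On every data set, $G_{jk}\le2\|D\|_{\psi_1}$. For the elastic net, $\lambda_2|\hat\beta_j-\hat\beta_k|\le\Psi(D)$.*

*(ii) Let $\lambda_2>0$, and let $D$ be any bounded, centered, nonconstant random variable. There is an uncensored one-sparse Cox model in which the difference of the first two covariates has the law of $D$ and $\lambda_2|\hat\beta_1-\hat\beta_2|\to\Psi(D)/8$. If $\mathrm ED^2\le4$, all covariates can be taken standardized.*

**Proof.**

(i) The case $D=0$ follows from (10). Otherwise use (10) and Lemma 1 with $u=1/\|D\|_{\psi_1}$. For the elastic net, Corollary 1 also gives $\lambda_2(\hat\beta_j-\hat\beta_k)^2/2\le\lambda_2\|\hat\beta\|^2<1$.

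(ii) Let $\chi(u)=\log\mathrm Ee^{uD}$ and $u_0=2/\|D\|_{\psi_1}$. By Jensen's inequality, $\mathrm Ee^{u_0|D|}\ge4$. Replacing $D$ by $-D$ only exchanges the two covariates, so we may assume $\chi(u_0)\ge\log2$. Convexity gives

$$\chi'(u_0)\ge\chi(u_0)/u_0>\|D\|_{\psi_1}/4\ge\Psi(D)/8.$$

Since $\chi'(0)=0$, there is $u\in(0,u_0)$ with $\chi'(u)=\Psi(D)/8$.

Take $\delta=1$, $R=e^{uD-\chi(u)}$ and $Y=(\zeta+D/2,\ \zeta-D/2)'$. Here $\zeta$ is bounded, centered and independent of $D$, with variance $1-\mathrm ED^2/4$ when this is nonnegative. Then

$$J(R)=u\chi'(u)\le\frac12,\qquad\lambda_2\gamma=\frac{\Psi(D)}{16}(-1,1)',\qquad\lambda_2\|\gamma\|^2\le\frac1{64}.$$

So (6) holds, and Theorem 2 applies. □

For any $\rho\in(0,1)$, there are bounded centered variables with variance $2(1-\rho)$ and arbitrarily large $\psi_1$ norm. So without control of the tails, correlation near one does not force the coefficients together at all.

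### 4.2 Bounded Covariates

**Theorem 4** *Let $K\ge1$, $0<\rho<1$ and $L=\log\{1/(1-\rho)\}$.*

*(i) Suppose columns $j$ and $k$ have mean square one and are bounded by $K$, with $n^{-1}\sum_iZ_{ij}Z_{ik}=\rho$. Whatever the outcomes and the other columns,*

$$G_{jk}\le\frac{2K\kappa(\pi)+1/L}{L-\log L}+\sqrt{2(1-\rho)}.$$

*(ii) Fix $K$, $\pi\in(0,1]$, $\lambda_2>0$ and $0<\epsilon<\kappa(\pi)$. For every $\rho$ close enough to 1, there is a one-sparse Cox model with failure probability $\pi$ and standardized covariates, such that the first two covariates are bounded by $K$, have correlation $\rho$, and satisfy*

$$\lambda_2(\hat\beta_1-\hat\beta_2)\to\frac{2K\{\kappa(\pi)-\epsilon\}}{L}.$$

*Moreover, $\hat\beta_1$ and $\hat\beta_2$ both have positive limits.*

**Proof.**

(i) The function $(e^x-1-x)/x^2$ increases on $(0,\infty)$, and $|D_i|\le2K$. Hence

$$e^{u|D_i|}-1\le u|D_i|+D_i^2e^{2Ku}/(4K^2).$$

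Also $\mathbb P_nD^2=2e^{-L}$ and $\mathbb P_n|D|\le\sqrt{2(1-\rho)}$. Use (10) and Lemma 1 with $u=(L-\log L)/(2K)$.

(ii) Let $(\delta,R^\circ)$ be as in (9), and put

$$\nu=\frac{1-\rho}{2K^2},\qquad y=\Big(\frac{1-\nu K^2}{1-\nu}\Big)^{1/2}\le1,\qquad\mu=\frac{\kappa(\pi)-\epsilon}{\pi L}.$$

Independently of $(\delta,R^\circ)$, draw $Y$ and define $F=F(Y)$ as follows.

| $Y'$ | probability | $F-1$ |
|---|---|---|
| $(-K,K)$ | $\nu/2$ | $2\mu/\nu$ |
| $(K,-K)$ | $\nu/2$ | $0$ |
| $(y,y)$ | $(1-\nu)/2$ | $-\mu(1+2K/y)/(1-\nu)$ |
| $(-y,-y)$ | $(1-\nu)/2$ | $-\mu(1-2K/y)/(1-\nu)$ |

The coordinates of $Y$ are standardized, with correlation $1-2\nu K^2=\rho$. For $\rho$ near 1 we have $F>0$. Direct calculation gives $\mathrm EF=1$ and $\mathrm E(1-F)Y=\mu K(3,1)'$.

Set $R=R^\circ F$. Then $\mathrm ER=\pi$, and $\mathrm P(\delta=1|Y,R)=\mathrm P(\delta=1|R^\circ)$ is bounded away from zero. By independence,

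$$\lambda_2\gamma=\pi\mu K(3,1)',\qquad J(R)=J(R^\circ)+\pi\,\mathrm E(F-1)\log F.$$

As $\rho\to1$, we have $\lambda_2\|\gamma\|^2=O(L^{-2})$ and

$$\pi\,\mathrm E(F-1)\log F=\pi\mu\log(1+2\mu/\nu)+O(\mu^2)\to\kappa(\pi)-\epsilon,$$

because $\log(1+2\mu/\nu)=L+O(\log L)$. Together with (9), this gives (6) for $\rho$ near 1. By Theorem 2, $(\hat\beta_1,\hat\beta_2)'\to\gamma$. □

When $K=1$, the two covariates take only the values $\pm1$. So the logarithmic order is attained even by binary covariates whose coefficients have the same sign.

**Remark 2** *The logarithmic order does not require a large true coefficient. Without censoring, $W=V$ in the proof of Theorem 2, and the true coefficient is $B$. Fix any $B>0$. The population score $s(B,b)$ is continuous and strictly decreasing in $b$, and vanishes at $b=B$. So $\theta=bs-s^2/\lambda_2>0$ for $b$ slightly below $B$, and (7) holds whenever $\lambda_2\|\gamma\|^2+J(R)<\theta$. Taking $R^\circ=1$ and $\mu=\theta/(2L)$ above gives $\lambda_2(\hat\beta_1-\hat\beta_2)\to K\theta/L$, with $\theta$ independent of $\rho$.*

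### 4.3 Square-root Bounds

Let $c_n$ be the smallest constant such that the elastic net satisfies

$$\lambda_2|\hat\beta_j-\hat\beta_k|\le c_n\sqrt{2(1-\rho)}$$

for all $\lambda_1,\lambda_2>0$ and all data sets of size $n$ with standardized columns. For $n\ge2$, put

$$\omega_n=\frac1{\sqrt n}+\frac{1+1/\log n}{\log n-\log\log n}=\frac{1+o(1)}{\log n}.$$

**Theorem 5** *Every GLCP estimator has $\|M\|\le n\omega_n$, and*

$$c_n=(1+o(1))\frac{\sqrt n}{\log n}.$$

**Proof.**

If $\|D\|=1$, then $e^{u|D_i|}-1\le u|D_i|+D_i^2e^u$. Lemma 1 with $u=\log n-\log\log n$ and $\kappa(\pi)\le1$ gives $|\mathbb P_nMD|\le\omega_n$. Hence $\|M\|\le n\omega_n$. By (10) and the Cauchy–Schwarz inequality, $c_n\le\sqrt n\,\omega_n$.

For the lower bound, fix $\epsilon\in(0,1)$ and let $\mu=(1-\epsilon)/\log n$. Take $X_i=i$ and $\delta_i=1$. Define

$$R_i=1-\mu\ \ (i<n),\qquad R_n=1+(n-1)\mu,\qquad H_1=1,\qquad H_{h+1}=H_h\Big(1+\frac1{h\mu}\Big),$$

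and $\eta_i=\log(R_i/H_i)$. Backward induction from $h=n$ gives $S_h=\{1+(h-1)\mu\}/H_h$. Thus $S_1=1$ and

$$S_{h+1}=h\mu/H_h=1/(H_{h+1}-H_h).$$

So $H$ and $R$ are indeed the Breslow estimator and the residuals of $\eta$, and $A_{h+1}=h\mu$.

Let $U(F)=\mathbb P_nMF$. Identity (3) gives

$$U(\eta)=\frac1n\sum_{h=1}^{n-1}h\mu\log\Big(1+\frac1{h\mu}\Big)-\frac{(n-1)\mu}{n}\log\frac{1+(n-1)\mu}{1-\mu}.$$

The first term tends to 1 because $n\mu\to\infty$, and the second tends to $1-\epsilon$. So $U(\eta)>0$ for large $n$.

Put $\sigma=(\mathbb P_nM^2)^{1/2}=\mu\sqrt{n-1}$. Choose a standardized vector $\xi$ orthogonal to $M$ and $\eta$. Let $Y$ consist of the two standardized columns

$$\sqrt{1-t^2}\,\xi\pm tM/\sigma.$$

Then $\sqrt{2(1-\rho)}=2t$ and $\lambda_2\gamma=t\sigma(1,-1)'$. Also $\gamma'Y$ is a multiple of $M$, so $\xi$ is orthogonal to $Q$. For small $t>0$, Lemma 2 applies under $\mathbb P_n$.

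The resulting $\beta^*$ solves (2) with $\lambda_1=0$, and $\lambda_2(\beta_1^*-\beta_2^*)=2t\sigma$. Letting $\lambda_1\downarrow0$ in (8) gives $c_n\ge\sigma=(1-\epsilon)\sqrt{n-1}/\log n$. □

For Gaussian designs the factor $\sqrt n$ disappears, still with no assumption on the outcomes.

**Theorem 6** *Let $n\ge2$, and let $Z_1,\dots,Z_n$ be i.i.d. $N(0,\Sigma)$, where $\Sigma$ has unit diagonal. With probability at least $1-\alpha$,*

$$G_{jk}\le\Big\{3+\omega_n\sqrt{2\log(p^2/\alpha)}\Big\}\sqrt{2(1-\Sigma_{jk})}$$

*simultaneously for all pairs $j\neq k$, all outcomes, all tuning parameters and all $g$ symmetric in that pair.*

**Proof.**

Let $\mathcal M$ be the set of $M\in\mathbb R^n$ such that $|\mathbb P_nMD|\le u^{-1}\mathbb P_ne^{u|D|}$ for all $D\in\mathbb R^n$ and $u>0$. This set is not random, and by Lemma 1 it contains every fitted residual vector. Put

$$f(D)=\sup_{M\in\mathcal M}|\mathbb P_nMD|.$$

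The first paragraph of the proof of Theorem 5 applies to all of $\mathcal M$, so $f$ is an $\omega_n$-Lipschitz seminorm. If $N$ is standard normal in $\mathbb R^n$, taking $u=1$ gives $\mathrm Ef(N)\le\mathrm Ee^{|N_1|}<3$.

Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) states that $\mathrm P\{f(N)>\mathrm Ef(N)+t\}\le e^{-t^2/(2\omega_n^2)}$ for an $\omega_n$-Lipschitz $f$. The difference of columns $j$ and $k$ has the law of $\sqrt{2(1-\Sigma_{jk})}\,N$. A union bound and (10) finish the proof. □

In particular, the order in (1) is recovered when $\log p=O(\log^2n)$, with no condition on the eigenvalues of $\Sigma$.

### 4.4 Time-dependent Covariates

Theorem 1 uses the fact that a subject has the same weight in every risk set. Without this, no universal grouping effect remains, even for two covariates that are themselves fixed in time.

**Theorem 7** *Fix $\lambda_2>0$. For all large even $n$, there is a data set with time-dependent covariates bounded by 1, whose first two columns are time-fixed sign vectors differing in one entry, such that $\lambda_2|\hat\beta_1-\hat\beta_2|>1/4$ for all sufficiently small $\lambda_1$.*

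**Proof.**

Let subject $h\le n/2$ fail at time $h$, and censor the others at time $n/2+1$. Put $\eta_i(t)=\log n$ if $i=n$, or if $i\le n/2$ and $i-1<t\le i$. Put $\eta_i(t)=0$ otherwise. The total weight at risk at time $h$ is $S_h=3n-h-1$, and the score at $\eta$ is

$$U(F)=\frac1n\sum_{h\le n/2}\Big\{F_h(h)-\frac1{S_h}\sum_{i\ge h}F_i(h)e^{\eta_i(h)}\Big\}.$$

Let $Y$ consist of two sign vectors that differ only for subject $n$, and put $\gamma=U(Y)/\lambda_2$. Then $\lambda_2|\gamma_1|\le1$ and $\lambda_2|\gamma_2|\le1$, while

$$\lambda_2|\gamma_1-\gamma_2|=\sum_{h\le n/2}\frac2{S_h}\ge\frac13,\qquad U(\eta)=\frac{\log n}n\sum_{h\le n/2}\frac{n-h-1}{S_h}\to\infty.$$

So $a=U(\eta)-\lambda_2\|\gamma\|^2>0$ for large $n$.

Append $N$ copies of $\tau(\eta-\gamma'Y)$, where $\tau^2=\lambda_2/(Na)$ and $N$ is large enough that they are bounded by 1. As in Lemma 2, $\beta^*=U(Z)/\lambda_2$ has linear predictor $\eta$. It is therefore the solution for $\lambda_1=0$, and (8) gives the claim. □

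## 5 Discussion

In linear regression, penalized fitting bounds the mean square of the residuals, and grouping follows in the dual norm, which is determined by the correlation. In the Cox model, penalized fitting bounds the entropy of the residuals, and by Theorem 2 it does no more in general. The dual norm is then subexponential. Two covariates that disagree for a small fraction of subjects are close in correlation, but their subexponential distance shrinks only logarithmically with that fraction. Both quantities can be computed from the design before any outcome is seen.

The upper bounds hold for all tuning parameters, including data-driven ones. The examples in Theorems 3 and 4 keep $\lambda_2$ fixed, let $\lambda_1$ tend to zero, and contain large groups of repeated covariates. They therefore lie outside the sparse Riesz setting of Yu's Theorem 6. They show that its square-root order cannot be extended uniformly to all designs, even under the sign condition.

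Some smallness of $\lambda_1$ is necessary in such examples. If all covariates are bounded by $K$, Corollary 1 gives $|\eta_i|\le K/\lambda_1$. Each $R_i$ is then at most $e^{2K/\lambda_1}$ times the corresponding Nelson–Aalen residual, and those residuals have mean square at most 2. So (1) holds with the extra factor $1+\sqrt2e^{2K/\lambda_1}$. We have not determined the exact transition between the two regimes as $\lambda_1$ and $1-\rho$ tend to zero together.

## References

Aitkin, M. and Clayton, D. (1980) The fitting of exponential, Weibull and extreme value distributions to complex censored survival data using GLIM. *Applied Statistics* **29** 156-163.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

Breslow, N. E. (1972) Discussion of the paper by D. R. Cox. *J. R. Statist. Soc. B* **34** 216-217.

Cox, D. R. (1972) Regression models and life-tables. *J. R. Statist. Soc. B* **34** 187-220.

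Engler, D. and Li, Y. (2009) Survival analysis with high-dimensional covariates: an application in microarray studies. *Statistical Applications in Genetics and Molecular Biology* **8**.

Kawaguchi, E. S., Suchard, M. A., Liu, Z. and Li, G. (2017) Scalable sparse Cox's regression for large-scale survival data via broken adaptive ridge. arXiv:1712.00561.

Li, C., Wei, X. and Dai, H. (2015) Adaptive elastic net method for Cox model. arXiv:1507.06371.

Therneau, T. M., Grambsch, P. M. and Fleming, T. R. (1990) Martingale-based residuals for survival models. *Biometrika* **77** 147-160.

Yu, Y. High-dimensional variable selection in Cox model with generalized Lasso-type convex penalty. Manuscript, University of Cambridge.

Zhou, D.-X. (2013) On grouping effect of elastic net. *Statistics and Probability Letters* **83** 2108-2112.

Zou, H. and Hastie, T. (2005) Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67** 301-320.
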